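# How Low Is the Rank? Sharp Dimension-Free Rates for Separable Solutions of Integral Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The LoRPS method approximates the solution of a high-dimensional integral equation by a sum of $s$ products of univariate polynomials. Its guarantee is $s=O(\varepsilon^{-2})$ for analytic solutions. We determine how far this can be improved for linear second-kind equations on a cube with a product right-hand side. Suppose the kernel is a sum of a fixed number $R\ge2$ of coordinatewise products whose $L^2$ norms have bounded sum. Then $\exp((2+o(1))\sqrt{\log R\,\log(1/\varepsilon)})$ terms give relative $L^2$ error $\varepsilon$ in every dimension, with no assumption on smoothness or conditioning. This is optimal up to the constant in the exponent.

For rank $s$ across a bipartition of the variables we also find the constant: the worst-case error is $\exp(-(\frac12+o(1))\log^2s/\log R)$. For Volterra kernels with $R$ bounded, fully separable terms, the sharp constant is $1$. Finally, an explicit Volterra equation with a two-term kernel of degree one in each variable needs $2^{d/2}$ terms to reach accuracy $\exp(-Cd^2\log d)$ in even dimension $d$.

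## 1 Introduction

Integral equations in many variables cannot be solved on a grid, so a solver must use a compressed representation. Low-Rank Polynomials Sum (LoRPS), introduced by Anonymous (n.d.), uses sums of products of univariate polynomials. When the kernel and right-hand side have a similar structure, the residual loss can be integrated exactly. The cost of the method is then governed by the number $s$ of products.

Theorem 2 of the LoRPS paper gives $s=O(\varepsilon^{-2})$ for an analytic solution. Its constant depends on the solution, and hence possibly on the dimension, and its proof does not use the equation. We ask what the product structure of the equation implies by itself.

The answer comes from two competing effects. Applying a kernel with $R$ terms $m$ times multiplies the rank by at most $R^m$. Compactness lets us discard a small remainder at each application, and these remainders multiply to $R^{-cm^2}$. The resulting error, $\exp(-c\log^2s/\log R)$, decays faster than every power of $s$. We show that this is the true worst-case behavior.

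The paper makes three contributions. (1) We prove this bound, uniformly in the dimension, for operators that are sums of $R$ tensor products with bounded Schatten norms. (2) We construct equations that attain it. They give the exact constant for ranks across a bipartition, both in this class and for bounded separable Volterra kernels. In the first class, sums of products have a strictly worse constant when $d\ge9$. (3) We show that a kernel of degree one attains the same order as the dimension grows, up to a factor $\log\log s$ in the exponent.

## 2 Related Work

**Low-Rank Solutions of Operator Equations.** The closest result is due to Kressner & Uschmajew (2016), who build on an idea of Arad et al. (2012). They balance the rank growth of an iteration against its convergence rate. For positive definite operators of finite Kronecker rank, this gives an algebraic rate across bipartitions, with an exponent depending on the condition number. We use the same rank count and add a Schatten-norm hypothesis, which square-integrable kernels supply. Our rate is superalgebraic, does not involve the condition number, and also holds for sums of products. Other low-rank results assume commuting terms (Grasedyck, 2004), low-rank terms (Benner & Breiten, 2013), or low-rank commutators (Jarlebring et al., 2018). Splitting a compact operator into a finite-rank part and a small part is classical (Kress, 1989).

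**Lower Bounds for Tensor Approximation.** Bazarkhanov & Temlyakov (2015) prove lower bounds for smoothness classes, whereas our hard functions must solve equations with only $R$ terms. We use weighted shifts on words, branching programs in the style of Nisan (1991), and the sign-pattern count of Warren (1968). The identity behind our explicit example is a form of the rook factorization theorem of Goldman et al. (1975).

**Signature Kernels.** The signature kernel of two paths solves a two-dimensional Volterra equation (Salvi et al., 2021). Our Volterra lower bound combines the multiplicativity of iterated integrals (Chen, 1958), their cancellation along tree-like paths (Hambly & Lyons, 2010), and the expansion of Magnus (1935). We know of no earlier sharp rate for the singular values of these kernels.

## 3 Problem Formulation

Let $\Omega=[0,1]^d$ with $d\ge2$. Functions are real, and $\|\cdot\|$ denotes the $L^2$ norm or the operator norm. We consider

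$$u=f+Tu,\qquad (Tu)(x)=\int_{\mathcal D(x)}K(x,y)u(y)\,dy. \tag{1}$$

The *rank* of a function is the least number of products $g_1(x_1)\cdots g_d(x_d)$, with $g_j\in L^2[0,1]$, that sum to it. Put

$$e_s(u)=\inf_{\operatorname{rank}g\le s}\frac{\|u-g\|}{\|u\|}.$$

Polynomials are dense, so $e_s(u)$ is also the best relative error of LoRPS with $s$ terms and unrestricted degree.

A *cut* is a partition of the variables into nonempty sets $I$ and $I^c$. Let $\tau_s(u)$ be the largest, over all cuts, of the best relative error by sums $\sum_{i\le s}g_i(x_I)h_i(x_{I^c})$. Then $\tau_s\le e_s$, with equality for $d=2$. Tensor trains of rank $s$ achieve relative error at most $\sqrt{d-1}\,\tau_s(u)$ (Oseledets, 2011).

Fix an integer $R\ge2$ and numbers $M>0$ and $0<p\le2$. The Schatten norm $\|A\|_p$ is the $\ell^p$ (quasi-)norm of the singular values of $A$.

**The general class.** Suppose that

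$$T=\sum_{r=1}^RT_r,\qquad T_r=T_{r1}\otimes\cdots\otimes T_{rd},\qquad\sum_{r=1}^R\|T_r\|_p\le M. \tag{2}$$

For $p=2$ and $\mathcal D(x)=\Omega$, this says that $K=\sum_r\prod_jk_{rj}(x_j,y_j)$ and that the $L^2$ norms of the terms sum to at most $M$. The convolution benchmark of the LoRPS paper has this form, with $R=d$ and $M=1$. Let $\mathcal F_d$ be the set of nonzero solutions of (1) under (2) with $f$ of rank at most one.

**The Volterra class.** Let $\mathcal V_d$ be the set of nonzero solutions with $f$ of rank one, $\mathcal D(x)=\prod_j[0,x_j]$, and

$$K(x,y)=\sum_{r=1}^R\lambda_r\prod_{j=1}^da_{rj}(x_j)b_{rj}(y_j),\qquad|a_{rj}|,|b_{rj}|\le1,\qquad\sum_r|\lambda_r|\le M. \tag{3}$$

The factors need only be measurable.

We write

$$\Lambda(s)=\frac{\log^2s}{\log R}.$$

Asymptotic statements refer to $s\to\infty$. Implied constants may depend on $R$, $M$ and $p$. They depend on $d$ only where $d$ is declared fixed.

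## 4 Optimal Low-Rank Approximation

### 4.1 Method

Split $T=F_l+E_l$ in $m$ different ways, for $l=0,\dots,m-1$, where $F_l$ has finite rank. Telescoping the operators $T^lE_l\cdots E_{m-1}$ gives

$$T^m=E_0\cdots E_{m-1}+\sum_{l<m}T^lF_lE_{l+1}\cdots E_{m-1}.$$

Since $u=\sum_{l<m}T^lf+T^mu$, we obtain

$$u-E_0\cdots E_{m-1}u=\sum_{l<m}T^lf+\sum_{l<m}T^lF_l\,(E_{l+1}\cdots E_{m-1}u). \tag{4}$$

The right side is our approximant. The factor $T^l$ multiplies ranks by at most $R^l$, so we give $F_l$ a rank budget proportional to $R^{m-l}$.

### 4.2 Convergence Rates and Lower Bounds

**Theorem 1.** *Let $u$ solve (1) under (2), with $\operatorname{rank}f\le s_0$. Let $(\nu,\theta)$ be either $(1,1)$ or $(d,1-1/d)$. For every integer $m\ge1$ there is a function $g$ with*

$$\operatorname{rank}g\le(s_0+\nu mRM^{p\theta})R^m,\qquad\|u-g\|\le R^{-m(m+1)/(2p\theta)}\|u\|.$$

*For the rank across any given cut, the same holds with $(\nu,\theta)=(2,\frac12)$.*

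*Proof.* See Appendix A.1. □

In particular, with $m=\lceil\sqrt{2p\log(1/\varepsilon)/\log R}\,\rceil$, relative error $\varepsilon\in(0,1)$ is reached in every dimension with

$$s\le(s_0+mRM^p)\,R\,\exp\sqrt{2p\log R\,\log(1/\varepsilon)}. \tag{5}$$

The next result shows that the bound for cuts has the right constant.

**Theorem 2.** *Uniformly in $d\ge2$,*

$$\sup_{u\in\mathcal F_d}\tau_s(u)=\exp\Big(-\frac{\Lambda(s)}p+O(\log s\,\log\log s)\Big).$$

*For each $d$, a single uniquely solvable equation with $f=1$ attains this rate for all large $s$.*

*Proof.* See Appendix A.2. □

This settles the rate of $e_s$ for $d=2$. In high dimensions there is a further obstruction, which no cut detects.

**Theorem 3.** *Fix $d\ge3$ and put $\alpha_d=\min\{1,\frac34(\frac{d-1}{d-2})^2\}$. Then*

$$\exp\Big(-(\alpha_d+o(1))\frac{\Lambda(s)}p\Big)\le\sup_{u\in\mathcal F_d}e_s(u)\le\exp\Big(-\Big(\frac d{2(d-1)}-o(1)\Big)\frac{\Lambda(s)}p\Big).$$

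*Here $\alpha_d<1$ for every $d\ge9$.*

*Proof.* See Appendix A.3. □

#### 4.2.1 Comments and Implications

For fixed $R$, $M$ and $s_0$, bound (5) replaces $\varepsilon^{-2}$ by $\varepsilon^{-o(1)}$. If these parameters grow polynomially in $d$, it gives $s\le\mathrm{poly}(d)\,\varepsilon^{-\eta}$ for each fixed $\eta>0$. The lower bounds hold for arbitrarily small $M$, so they are not caused by ill-conditioning.

The upper bound also gives a linear solver. Suppose that $\mathcal D(x)=\Omega$, that $I-T$ is invertible, and that all factors of $f$ and $K$ are polynomials of degree at most $k$ in each variable. For $(\nu,\theta)=(1,1)$, the right side of (4) lies in a space $W$ spanned by at most $s$ product polynomials of degree at most $k$ in each variable, with $s$ the bound in (5). They are obtained by applying products of the $T_r$ to the terms of $f$ and to tensor products of univariate singular functions. Thus $W$ is computable from the data.

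Minimizing the LoRPS loss $\|f+Tg-g\|^2$ over $W$ is a linear least-squares problem assembled from one-dimensional integrals. Since the residual equals $(I-T)(u-g)$, the minimizer has relative error at most $\|I-T\|\,\|(I-T)^{-1}\|\,\varepsilon$.

### 4.3 Equations of Volterra Type

For $\mathcal D(x)=\Omega$, a kernel of the form (3) is degenerate, and a rank-one $f$ gives solutions of rank at most $R+1$. Variable limits of integration change this.

**Theorem 4.** *We have*

$$\sup_{d\ge2}\sup_{u\in\mathcal V_d}\tau_s(u)=e^{-(1+o(1))\Lambda(s)},\qquad\sup_{d\ge2}\sup_{u\in\mathcal V_d}e_s(u)\le e^{-(1/2-o(1))\Lambda(s)}.$$

*Moreover, for each fixed $d\ge2$ and fixed integer $\ell\ge0$, there is one equation of the form (3), with $f=1$ and $C^\ell$ factors, whose solution satisfies*

$$\tau_s(u)\ge\exp\big(-(\ell+1)\Lambda(s)-O(\log^{3/2}s)\big).$$

*Proof.* See Appendix A.4. □

Thus no finite smoothness changes the order $\log^2s$. The suprema are also unchanged if we allow only polynomial factors of unrestricted degree, because $u$ depends continuously on $f$ and $K$ in $L^2$.

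Take $d=2$, $f=1$ and $K=\sum_r\gamma_r'(y_1)\tilde\gamma_r'(y_2)$. Then $u$ is the signature kernel of the paths $\gamma,\tilde\gamma:[0,1]\to\mathbb R^R$. The theorem and its proof show that, over paths with 1-Lipschitz coordinates, its worst-case $s$-th singular value is $e^{-(1+o(1))\Lambda(s)}$.

## 5 An Explicit Example

The preceding lower bounds use complicated univariate factors. When the dimension may grow, linear factors are nearly as hard. Consider

$$u(x)=1+\int_0^{x_1}\!\cdots\!\int_0^{x_d}\Big(1+\prod_{j=1}^d(1-y_j)\Big)u(y)\,dy. \tag{6}$$

The kernel is itself a LoRPS model, with two terms and degree one.

**Theorem 5.** *There is an absolute constant $C$ such that, for every even $d$ and every $s<2^{d/2}$, the solution of (6) satisfies*

$$e_s(u)\ge\tau_s(u)\ge\exp(-Cd^2\log d).$$

*Proof.* See Appendix A.5. □

No rank bound polynomial in $d$ and $\log(1/\varepsilon)$ is therefore possible for (6). By Theorems 4 and 5, the supremum of its error $e_s$ over $d$ lies between $\exp(-O(\log^2s\,\log\log s))$ and $\exp(-c\log^2s)$ for some $c>0$.

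## 6 Limitations

The constants are sharp for $\tau_s$, and for $e_s$ when $d=2$. For $e_s$ with $d\ge3$ we determine the order of the exponent but not its constant. As $d$ grows, Theorem 3 leaves the interval $[\frac12,\frac34]$. For Volterra kernels of fixed polynomial degree, a factor $\log\log s$ separates our bounds.

These are worst-case results, and an analytic solution in a fixed dimension admits faster rates. We do not treat differential terms or the convergence of gradient-based training.

## 7 Conclusion

The product structure that makes the LoRPS loss exactly computable also forces solutions to have low approximate rank. With a fixed number of kernel terms of bounded norm and a product right-hand side, the worst-case rank is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$, uniformly in the dimension. In this setting the rate $\varepsilon^{-2}$ can be improved beyond every power, but not to a polylogarithm.

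## References

Anonymous. LoRPS: Solving high dimensional integral equations with low-rank polynomials sum. Manuscript under review, n.d.

I. Arad, Z. Landau, and U. Vazirani. Improved one-dimensional area law for frustration-free systems. *Phys. Rev. B*, 85, 2012.

D. Bazarkhanov and V. Temlyakov. Nonlinear tensor product approximation of functions. *J. Complexity*, 31, 2015.

P. Benner and T. Breiten. Low rank methods for a class of generalized Lyapunov equations and related issues. *Numer. Math.*, 124, 2013.

K.-T. Chen. Integration of paths: a faithful representation of paths by noncommutative formal power series. *Trans. Amer. Math. Soc.*, 89, 1958.

J. Goldman, J. Joichi, and D. White. Rook theory I: Rook equivalence of Ferrers boards. *Proc. Amer. Math. Soc.*, 52, 1975.

L. Grasedyck. Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure. *Computing*, 72, 2004.

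B. Hambly and T. Lyons. Uniqueness for the signature of a path of bounded variation and the reduced path group. *Ann. of Math.*, 171, 2010.

E. Jarlebring, G. Mele, D. Palitta, and E. Ringh. Krylov methods for low-rank commuting generalized Sylvester equations. *Numer. Linear Algebra Appl.*, 25, 2018.

R. Kress. *Linear Integral Equations*. Springer, 1989.

D. Kressner and A. Uschmajew. On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems. *Linear Algebra Appl.*, 493, 2016.

W. Magnus. Beziehungen zwischen Gruppen und Idealen in einem speziellen Ring. *Math. Ann.*, 111, 1935.

N. Nisan. Lower bounds for non-commutative computation. In *STOC*, 1991.

I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 33, 2011.

C. Salvi, T. Cass, J. Foster, T. Lyons, and W. Yang. The signature kernel is the solution of a Goursat PDE. *SIAM J. Math. Data Sci.*, 3, 2021.

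H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

## A Proofs of the Theorems

Words are finite strings over $\{1,\dots,R\}$ unless stated otherwise, and $|w|$ is the length of $w$. We put $\lambda=M/R$.

### A.1 The Upper Bound

A set $\Gamma\subset\{1,2,\dots\}^d$ is *lower* if it is closed under decreasing a coordinate.

**Lemma 6.** *A lower set with $N\ge1$ points can be covered by at most $dN^{1-1/d}$ axis-parallel lines.*

*Proof.* We use induction on $d$, the case $d=1$ being trivial. Put $t=N^{1/d}$. At most $N/t$ lines in the last direction contain more than $t$ points of the set, and we take all of them.

Every remaining point has last coordinate at most $t$. It therefore lies in one of $\lfloor t\rfloor$ slices, which are lower sets of sizes $N_i$ with $\sum N_i\le N$. Let $\beta=(d-2)/(d-1)$. By induction and concavity, the nonempty slices need at most

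$$(d-1)\sum_iN_i^\beta\le(d-1)t^{1-\beta}N^\beta=(d-1)N^{1-1/d}$$

lines. □

**Lemma 7.** *Let $A=A_1\otimes\cdots\otimes A_d$ with $\|A\|_p<\infty$, and let $N>0$ be real. There is an operator $F$ with $\|A-F\|\le\|A\|_pN^{-1/p}$ whose range is spanned by fewer than $N$ product functions. Every element of that range also has rank at most $dN^{1-1/d}$.*

*Proof.* We may assume $A\ne0$. Tensoring the singular value decompositions of the $A_j$ gives one for $A$. It is indexed by $d$-tuples, and its singular functions are products. Order the tuples by decreasing singular value, breaking ties by increasing index sum. Let $F$ retain the first $\lceil N\rceil-1$ terms, or all terms if there are fewer. The error is $\sigma_{\lceil N\rceil}(A)\le\|A\|_pN^{-1/p}$.

The retained tuples form a lower set. A linear combination of singular functions whose indices lie on one axis-parallel line is a single product. Lemma 6 gives the last claim. □

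*Proof of Theorem 1.* For $0\le l<m$, apply Lemma 7 to every $T_r$ with $N=M^pR^{(m-l)/\theta}$. Let $F_l$ be the sum of the $R$ resulting operators, and put $E_l=T-F_l$. Then

$$\|E_l\|\le R^{-(m-l)/(p\theta)},$$

and every element of the range of $F_l$ has rank at most $\nu RM^{p\theta}R^{m-l}$.

Let $g$ be the right side of (4). Its first sum has rank at most $s_0R^m$. Each of the $m$ terms of its second sum has rank at most $\nu RM^{p\theta}R^m$. Finally,

$$\|u-g\|\le\prod_l\|E_l\|\,\|u\|\le R^{-m(m+1)/(2p\theta)}\|u\|.$$

The argument applies to a tensor product of arbitrary Hilbert spaces. Grouping the variables into two factors proves the statement for cuts. □

For $s_0=1$ and a given large $s$, the largest admissible $m$ is $\log_Rs-O(\log\log s)$. This proves the upper bounds in Theorems 2 and 3.

### A.2 The Lower Bound for Cuts

*Proof of Theorem 2.* Index the orthonormal Legendre polynomials on $[0,1]$ by words, as $\phi_w$, with $\phi_\emptyset=1$. Define

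$$A_r\phi_w=\beta_{|w|}\phi_{wr},\qquad\beta_l^p=\frac{R^{-l}}{(l+1)(l+2)}.$$

Then $\|A_r\|_p^p=\sum_lR^l\beta_l^p=1$. Since $p\le2$, each $A_r$ has an $L^2$ kernel. Let $\Pi$ be the orthogonal projection onto constants, and put

$$T_r=\lambda A_r\otimes A_r\otimes\Pi\otimes\cdots\otimes\Pi.$$

Condition (2) holds. Also $\|T^n\|\le M^n(\beta_0\cdots\beta_{n-1})^2$, so $T$ has spectral radius zero. The unique solution for $f=1$ is

$$u=\sum_w\gamma_{|w|}\phi_w(x_1)\phi_w(x_2),\qquad\gamma_n=\lambda^nR^{-n(n-1)/p}\big(n!\,(n+1)!\big)^{-2/p}.$$

Across the cut that isolates $x_1$, the singular value $\gamma_n$ occurs at least $R^n$ times. Hence $\tau_s(u)\ge\gamma_n/\|u\|$ for $n=\lfloor\log_Rs\rfloor+1$. This is the required bound, and it does not depend on $d$. □

### A.3 The Lower Bound for Sums of Products

We use the following theorem of Warren (1968). If $N\ge P$, then $N$ real polynomials of degree at most $q$ in $P$ variables realize at most $(4eqN/P)^P$ sign patterns in $\{\pm1\}^N$.

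*Proof of Theorem 3.* By Theorem 2, it remains to obtain the coefficient $\frac34(q/(q-1))^2$, where $q=d-1$.

**A hard tensor.** Let $n=2h$ be a multiple of $2q$, and put $D=R^{n/q}$. Split a word of length $n$ into $q$ subwords according to position modulo $q$. This identifies arrays $(c_w)_{|w|=n}$ with tensors in $(\mathbb R^D)^{\otimes q}$.

The $D^q$ entries of a tensor of rank at most $s$ are polynomials of degree $q$ in $sqD$ variables. Choose $\delta\in(0,1)$ with $(4eq/\delta)^\delta<2$. The function $(4eq/x)^x$ increases on $(0,1]$. So if

$$s\le\delta D^{q-1}/q, \tag{7}$$

Warren's theorem gives a sign array $c$ that is not the sign pattern of any such tensor. Its Euclidean distance from every tensor of rank at most $s$ is at least $1$.

**An equation containing it.** In each coordinate we choose mutually orthogonal finite-dimensional spaces of polynomials $H_0=\operatorname{span}\{1\},H_1,\dots,H_n$, and contractions $B_{r,i}:H_i\to H_{i+1}$. We identify an orthonormal basis of each space with a set of words.

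- In coordinate $j\le q$, the basis of $H_i$ consists of the words of length $\#\{1\le a\le i:a\equiv j\bmod q\}$. The map $B_{r,i}$ appends $r$ if $i+1\equiv j\bmod q$, and otherwise copies the word.
- In coordinate $d$, the basis of $H_i$ consists of the words of length $\min(i,n-i)$. For $i<h$, the map $B_{r,i}$ appends $r$. For $i>h$, it deletes the first letter if that letter is $r$, and otherwise gives zero. For $i=h$, it first applies $v\mapsto R^{-h}\sum_{|v'|=h}c_{vv'}v'$, a map of Frobenius norm one, and then performs the same deletion.

In each coordinate, let $A_r$ act on $H_i$ as $(n\dim H_i)^{-1/p}B_{r,i}$ for $i<n$, and as zero on the orthogonal complement of these spaces. The blocks have orthogonal domains and orthogonal ranges, so $\|A_r\|_p\le1$. Let $T_r$ be $\lambda$ times the tensor product of these $d$ operators. Then (2) holds and $T^{n+1}=0$. The solution for $f=1$ is $u=\sum_{l\le n}T^l1$, and $\|u\|\le(1+M)^n$.

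Project orthogonally onto $H_n$ in every coordinate. This increases neither rank nor norm, and it sends $u$ to $T^n1$. After the letters of a word $w$ have been applied, the first $q$ coordinates hold its $q$ subwords and the last contributes $R^{-h}c_w$. At step $i$, the product of $\dim H_i$ over all coordinates is $R^{i+\min(i,n-i)}$. Hence $T^n1=\eta c$, where

$$\eta=\lambda^nR^{-h}n^{-dn/p}R^{-(n(n-1)/2+n^2/4)/p}.$$

It follows that

$$e_s(u)\ge\eta(1+M)^{-n}=\exp\Big(-\frac{3n^2\log R}{4p}-O(n\log n)\Big).$$

The least multiple of $2q$ satisfying (7) is $n=\frac q{q-1}\log_Rs+O(1)$, which completes the proof. □

### A.4 Volterra Equations

Both remaining lower bounds use the following observation.

**Lemma 8.** *Let $U=\sum_i\mu_i\,g_i\otimes g_i$ converge in $H\otimes H$, where $H$ is a Hilbert space and all $\mu_i\ge0$. Suppose $\mu_1,\dots,\mu_N\ge\mu$, and that $\psi_1,\dots,\psi_N$ have norm at most $A$ and satisfy $\langle\psi_i,g_j\rangle=\delta_{ij}$ for $i,j\le N$. Then $\sigma_N(U)\ge\mu/(NA^2)$. In particular, $U$ is at least this far from every tensor of rank less than $N$.*

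*Proof.* Put $Gz=\sum_{i\le N}z_ig_i$. Since $|z_i|\le A\|Gz\|$, all $N$ eigenvalues of $G^*G$ are at least $1/(NA^2)$. As operators, $U\ge\mu GG^*$. □

*Proof of Theorem 4.*

**Upper bounds.** Let $Vg(x)=\int_0^xg$. Its singular values are $2/((2i-1)\pi)$ for $i\ge1$, and $\|V^m\|\le1/m!$. Fix $p\in(1,2]$ and $\delta\in(0,\frac12)$, and put $v=\max(1,\|V\|_p)$. An equation of the form (3) satisfies (2) with $Mv^d$ in place of $M$. Choose $\delta'>0$ with $v^{p\delta'}\le e^{\delta/2}$, and let $m=\lfloor(1-\delta)\log_Rs\rfloor$.

Suppose first that $d\le\delta'\log s$. The ranks in Theorem 1, for $(\nu,\theta)=(1,1)$ and for cuts, are $O(ms^{1-\delta/2})$, hence at most $s$ for large $s$. Thus $e_s(u)\le R^{-m^2/(2p)}$ and $\tau_s(u)\le R^{-m^2/p}$.

Suppose instead that $d>\delta'\log s$. The function $\sum_{l<m}T^lf$ has rank at most $s$ and differs from $u$ by $T^mu$. The pointwise bound $|Tg|\le MV^{\otimes d}|g|$ gives

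$$\|T^m\|\le M^m(m!)^{-d}\le\exp(-c\log^2s\,\log\log s)$$

for large $s$, with $c>0$ independent of $d$. Letting $p\downarrow1$ and $\delta\downarrow0$ proves both upper bounds.

**Reduction to iterated integrals.** Take $f=1$ and $K=\lambda\sum_rb_r(y_1)b_r(y_2)$, with $|b_r|\le1$. Define $S_\emptyset=1$ and $S_{wr}(t)=\int_0^tS_wb_r$. The Neumann series gives

$$u(x)=\sum_w\lambda^{|w|}S_w(x_1)S_w(x_2)\prod_{j\ge3}\frac{x_j^{|w|}}{|w|!},\qquad\|u\|\le e^M.$$

Integrating out $x_3,\dots,x_d$ increases neither the norm nor the rank across the cut that isolates $x_1$. It therefore suffices to bound the singular values of

$$U=\sum_w\mu_{|w|}S_w\otimes S_w,\qquad\mu_n=\lambda^n((n+1)!)^{2-d}.$$

Form the series $S(t)=\sum_wS_w(t)X_w$ in noncommuting variables, where $X_w=X_{w_1}\cdots X_{w_{|w|}}$. It satisfies $S'=S\sum_rb_rX_r$. If only $b_r$ is nonzero on an interval, and its integral there is $h$, then crossing the interval multiplies $S$ on the right by $e^{hX_r}$.

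**A path that explores trees.** For each $J\ge1$, put $B=1+R+\dots+R^J$. Build a tree whose $B^J$ vertices are the tuples $(v_1,\dots,v_J)$ of words of length at most $J$. The root is the tuple of empty words. The parent of any other vertex is obtained by deleting the last letter $r$ of its last nonempty word $v_j$. We give this edge *label* $r$ and *stage* $j$. There are fewer than $B^j$ edges of stage $j$.

During $I_J=[1-\frac1J,1-\frac1{J+1}]$, traverse this tree depth first and return to the root. Spend time $t_j$ on each crossing of a stage-$j$ edge, and pause once at each vertex for time $t_*$, where

$$t_j=\frac{|I_J|}{4JB^j},\qquad t_*=\frac{|I_J|}{2B^J}.$$

The total time is at most $|I_J|$. Any remaining time is spent at the root.

Fix a nonzero smooth function $\chi\ge0$ supported in $(0,1)$, with derivatives of orders $0,\dots,\ell$ bounded by one. During a crossing that starts at time $a$, on an edge of label $r$ and stage $j$, set

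$$b_r(t)=\pm J^{-1}t_j^\ell\,\chi\big((t-a)/t_j\big),$$

with the plus sign when moving away from the root. Set $b_r=0$ at all other times. On $I_J$, the derivatives of orders $0,\dots,\ell$ are bounded by $1/J$. Hence $b_r\in C^\ell[0,1]$ and $|b_r|\le1$.

A crossing has integral $\pm h_j$, where $h_j=J^{-1}t_j^{\ell+1}\int\chi$. The factors from a completed excursion cancel. So $S=1$ at the start of each $I_J$, and throughout the pause at $(v_1,\dots,v_J)$ we have the ordered product

$$S=\prod_{j=1}^J\ \prod_{r\text{ in }v_j}e^{h_jX_r}. \tag{8}$$

**Dual functions.** Let $n=J^2$. For a word $w$ of length $n$,

$$\prod_{i=1}^n\big(e^{h_{\lceil i/J\rceil}X_{w_i}}-1\big)=\eta X_w+(\text{longer words}),\qquad\eta=\prod_{j=1}^Jh_j^J.$$

Expanding the left side gives a signed sum of $2^n$ products of the form (8). Let $\psi_w$ be the corresponding signed sum of indicators of pauses, divided by $\eta t_*$. Comparing coefficients of words of length $n$ gives

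$$\langle\psi_w,S_{w'}\rangle=\delta_{ww'}\quad(|w'|=n),\qquad\|\psi_w\|\le2^n\eta^{-1}t_*^{-1/2}.$$

Now $\log B=J\log R+O(1)$ and $\log(1/h_j)=(\ell+1)j\log B+O(\log2J)$. Therefore

$$\log(1/\eta)=\tfrac12(\ell+1)n^2\log R+O(n^{3/2}).$$

Lemma 8 yields

$$\sigma_{R^n}(U)\ge\mu_n(4R)^{-n}\eta^2t_*\ge\exp\big(-(\ell+1)n^2\log R-O(n^{3/2})\big).$$

Choose the least $J$ with $R^{J^2}>s$, so that $n=\log_Rs+O(\sqrt{\log s})$. This proves the lower bound. The case $\ell=0$ matches the upper bound for $\tau_s$. □

### A.5 The Explicit Example

*Proof of Theorem 5.* Write $d=2m$. Let $A_0g=Vg$ and $A_1g=V((1-y)g)$. For a binary word $w$ of length $i$, put $P_w=A_{w_i}\cdots A_{w_1}1$. Across the middle cut,

$$u=\sum_wP_w^{\otimes m}\otimes P_w^{\otimes m},\qquad\|u\|\le e^2.$$

**A factorization.** With $Q_k=x^k/k!$, we have

$$A_0Q_k=Q_{k+1},\qquad A_1Q_k=Q_{k+1}-(k+1)Q_{k+2}.$$

Suppose $w$ has length $i$ and has ones in positions $i_1<\dots<i_h$. Then $P_w$ lies in the span of $Q_i,\dots,Q_{i+h}$. On this span define a linear map by

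$$\Phi_{i,h}Q_{i+l}=(-1)^l(z)_{h-l},\qquad(z)_k=z(z+1)\cdots(z+k-1).$$

Clearly $\Phi_{i+1,h}A_0=\Phi_{i,h}$. Moreover,

$$\Phi_{i+1,h+1}A_1Q_{i+l}=(-1)^l\big[(z)_{h+1-l}+(i+l+1)(z)_{h-l}\big]=(z+i+h+1)\,\Phi_{i,h}Q_{i+l}.$$

By induction on the length of $w$,

$$\Phi_{i,h}P_w=\prod_{a=1}^h(z+i_a+a-1). \tag{9}$$

**Dual functionals.** For $\xi\in\{0,1\}^m$, let $P_\xi$ correspond to the word of length $2m$ with ones in positions $2a-1+\xi_a$, for $1\le a\le m$. On polynomials of degree at most $3m$, define

$$L_z(P)=\sum_{l=0}^m(-1)^l(z)_{m-l}\,P^{(2m+l)}(0).$$

By (9), $L_z(P_{\xi'})=\prod_a(z+3a-2+\xi'_a)$. At $z_j(\xi)=-(3j-1-\xi_j)$, the factors are the integers

$$3(a-j)+\xi'_a+\xi_j-1.$$

Such a factor vanishes exactly when $a=j$ and $\xi'_j\ne\xi_j$. Thus the functional $\bigotimes_{j=1}^mL_{z_j(\xi)}$ annihilates $P_{\xi'}^{\otimes m}$ for $\xi'\ne\xi$, and takes a nonzero integer value on $P_\xi^{\otimes m}$. Dividing by this integer gives a dual functional and does not increase the norm.

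**Their norms.** A polynomial of degree at most $k$ on $[0,1]$ satisfies Markov's inequality $\|P'\|_\infty\le2k^2\|P\|_\infty$. Its Legendre expansion gives $\|P\|_\infty\le(k+1)\|P\|$. Hence

$$\|L_{z_j(\xi)}\|\le(m+1)(3m)^m(18m^2)^{3m}(3m+1)=e^{O(m\log2m)}.$$

The $2^m$ dual functionals are therefore represented by functions in $L^2([0,1]^m)$ of norm at most $e^{O(m^2\log2m)}$. Lemma 8 gives $\sigma_{2^m}(u)\ge e^{-O(m^2\log2m)}$, which proves the theorem. □
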